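\documentclass[conference, 9pt]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A Short Proof of the Characterization of Perfectly Secure Sampling by Two Malicious Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Two players who lack a mediator may try to generate their correlated actions over an error-free channel. Wang, Rane, and Ishwar determined which distributions on finite alphabets can be sampled in this way with perfect security against a malicious player. If messages may be simultaneous (``cheap talk''), the condition is that mutual information equal Wyner common information. If the players take turns (``polite talk''), the condition is independence. We give a short, self-contained proof, which allows unboundedly many rounds with almost sure termination. The original argument requires extending a coin-flipping bound to such protocols, a step that it omits. Ours needs no coin-flipping bound. A deviation at a single turn shows that a speaker cannot change the conditional distribution of the listener's output, and privacy then fixes the conditional distribution of both outputs.
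\end{abstract}

\begin{IEEEkeywords} secure sampling, cheap talk, polite talk, common information \end{IEEEkeywords}

\section{Introduction}

A correlated equilibrium asks the players of a game to follow private recommendations drawn from a joint distribution. When no one can be trusted to draw them, the players may attempt to do so by talking to each other. The conversation must then do the mediator's job: a cheater should be unable to bias the other player's recommendation, or to learn more about it than the mediator would have disclosed. This is the problem of secure sampling.

Wang, Rane, and Ishwar~\cite[Thm.~2]{WRI} characterized the finite distributions that two computationally unbounded players can sample with perfect security. The difficult assertion is that players who take turns can produce no correlation at all. Their proof passes through semi-honest security and the ergodic decomposition of the target distribution, extracts a biased coin, and invokes an impossibility theorem for coin flipping. That theorem is proved backward from the last round, whereas the protocols in question need not have a last round.

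We argue forward from the first round instead. Informally, consider an observer who hears the conversation and updates a belief about the two outputs. A message cannot alter the belief about the listener's output, since otherwise the speaker could bias that output by insisting on the message. By privacy, the belief about either output determines the belief about the pair. Hence the belief about the pair never changes. It starts as the target distribution and ends as a product distribution, so the target is a product distribution.

Sec.~\ref{sec:prelims} fixes the model, discusses earlier work, and proves the two standard facts that we use. Sec.~\ref{sec:main} proves both halves of the characterization.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Secure Sampling Protocols}

The target is a distribution $P_{X,Y}$ on a finite set $\mathcal{X} \times \mathcal{Y}$, from which symbols of zero marginal probability have been removed. Alice and Bob hold independent private randomness $R$ and $S$. Each message is a function of its sender's randomness and the messages of earlier rounds. In a round of {\em cheap talk} both parties speak at once, and in a round of {\em polite talk} only one speaks. Messages are finite strings, silence counts as a message, and the messages so far determine who speaks next and whether the interaction is over\footnote{Sec.~\ref{sec:general} shows that the theorem also holds with continuous messages.}. The number of rounds need not be bounded, but must be almost surely finite whenever at least one party is honest. Writing $T$ for the complete transcript, Alice outputs a function $U$ of $(R,T)$, and Bob outputs a function $V$ of $(S,T)$.

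A malicious party may use any strategy and may output anything, including data outside its prescribed alphabet. We use the security definition of~\cite[Defn.~3]{WRI}.

\begin{defn} \label{def:secure}
A protocol {\em securely samples} $P_{X,Y}$ if its outputs $(U,V)$ meet the following requirements.
\begin{enumerate}
\item With two honest parties, $(U,V) \sim P_{X,Y}$.
\item \label{itm:alice} For every strategy of Alice against an honest Bob, some random variable $\overline{X}$ satisfies $(\overline{X},V) \sim P_{X,Y}$ and the Markov chain $U - \overline{X} - V$.
\item \label{itm:bob} For every strategy of Bob against an honest Alice, some random variable $\overline{Y}$ satisfies $(U,\overline{Y}) \sim P_{X,Y}$ and the Markov chain $V - \overline{Y} - U$.
\end{enumerate}
\end{defn}

\subsection{Background Results}

The proof in~\cite{WRI} imports the characterization of semi-honest sampling from~\cite{WI} and the coin-flipping bound of~\cite{HW}. Both were established for bounded interaction. Their extensions to unbounded interaction are asserted in footnotes of~\cite{WRI}, where the second is described as non-trivial. Bounds on coin flipping can be obtained by backward induction on optimal cheating probabilities~\cite[Lem.~5]{HW}, or by analyzing a cheater who applies rejection sampling at every turn~\cite{HO,MMM}. These methods guarantee a substantial bias. Our argument does not, but any nonzero bias violates Defn.~\ref{def:secure}.

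The idea of attacking a single point at which a conditional probability jumps is due to Cleve and Impagliazzo~\cite{CI}, and related attacks appear in~\cite{MOPR,KMM}. A pair of martingales of which only one moves at a time, as in Lem.~\ref{lem:speaker} below, is a bimartingale in the sense that Aumann and Hart use for polite talk~\cite{AH}. Our contribution is to combine such an attack with privacy. This removes the ergodic decomposition, the reduction to coin flipping, the coin-flipping bound, and any separate treatment of unbounded protocols.

The first standard fact is the rectangle property of communication protocols~\cite{KN}. For a partial or complete transcript $t$, let $A_t$ be the set of values of $R$ for which Alice's program produces each of her messages in $t$ when given the preceding rounds of $t$. Define $B_t$ likewise for Bob. An honest execution follows $t$ exactly when both programs do, so
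\begin{equation} \label{eqn:rect}
\{T \text{ begins with } t\} = \{R \in A_t\} \cap \{S \in B_t\}.
\end{equation}
We write $\Pr(t)$ and $\Pr(\,\cdot \mid t)$ for the probability of this event and for conditioning on it, always in an honest execution. By~(\ref{eqn:rect}), $R$ and $S$ remain independent given $t$.

The second fact concerns the Wyner common information~\cite{Wyner},
\[
C(X;Y) := \min_{W :\, X - W - Y} I(X,Y;W),
\]
where $W$ ranges over finite-valued random variables. The following criterion is known (see~\cite[Lem.~1]{WIR}, which attributes it to~\cite{AK}, and~\cite[Eq.~(2)]{PP}).

\begin{lem} \label{lem:chains}
$I(X;Y) = C(X;Y)$ if, and only if, some finite-valued\footnote{If a $W$ on any alphabet satisfies~(\ref{eqn:chains}), then so does the finite-valued $W' := P_{Y|X}(\cdot|X)$. Indeed, the first two chains give $W' = P_{Y|W}(\cdot|W)$, so $W'$ is a function of $W$ and inherits the last two. It satisfies the first because the distribution of $Y$ given $(X,W')$ is $W'$ itself.} $W$ satisfies the three Markov chains
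\begin{equation} \label{eqn:chains}
X - W - Y, \qquad W - X - Y, \qquad W - Y - X.
\end{equation}
\end{lem}

\begin{IEEEproof}
Under the first chain, $I(X;W) = I(X;Y,W)$, and hence
\begin{align*}
I(X,Y;W) &= I(X;Y,W) + I(Y;W|X) \\
&= I(X;Y) + I(X;W|Y) + I(Y;W|X).
\end{align*}
The last two terms are nonnegative, and they vanish exactly when the other two chains hold.
\end{IEEEproof}

\section{Main Results}
\label{sec:main}

The converses use two deviations. In the first, a party follows the protocol but also outputs the transcript. In the second, which requires polite talk, a party insists on one particular message.

\subsection{Secure Protocols for Sampling}

The first deviation is that of~\cite[Lem.~2]{WRI}. It shows that the transcript itself satisfies~(\ref{eqn:chains}).

\begin{lem} \label{lem:transcript}
In an honest execution of a protocol that securely samples $P_{X,Y}$ by cheap or polite talk, we have the Markov chains
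\[
U - T - V, \qquad T - U - V, \qquad T - V - U.
\]
\end{lem}

\begin{IEEEproof}
The first chain holds because $R$ and $S$ are independent given $T$. For the second, let Alice play honestly but output $(U,T)$. Condition~\ref{itm:alice} of Defn.~\ref{def:secure} and data processing give
\[
I(U,T;V) \leq I(\overline{X};V) = I(X;Y) = I(U;V),
\]
so $I(T;V|U) = 0$. The third chain is symmetric.
\end{IEEEproof}

\begin{lem} \label{lem:speaker}
Suppose that a protocol securely samples $P_{X,Y}$ by polite talk. Let $tm$ be a partial transcript $t$ followed by a message $m$, with $\Pr(tm) > 0$. If Alice is the sender of $m$, then
\[
\Pr(V = y \mid tm) = \Pr(V = y \mid t) \quad \text{for all } y.
\]
If Bob is the sender, then the same holds for the output $U$.
\end{lem}

\begin{IEEEproof}
By symmetry, let Alice be the sender. Since Bob does not speak in this round, $B_{tm} = B_t$. Let Alice play honestly, with one exception: if the transcript reaches $t$, she replaces $R$ by a fresh sample $R'$ from the distribution of $R$ conditioned on $A_{tm}$, and continues her program with $R'$.

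Given that $t$ is reached, $S$ has its distribution conditioned on $B_t = B_{tm}$ and is independent of $R'$. By~(\ref{eqn:rect}), the pair $(R',S)$ is then distributed as the honest pair $(R,S)$ given $tm$. Executions that do not reach $t$ are unaffected. Thus Bob outputs $y$ with probability
\[
P_Y(y) + \Pr(t) \big[ \Pr(V = y \mid tm) - \Pr(V = y \mid t) \big].
\]
By condition~\ref{itm:alice} this must equal $P_Y(y)$, so the bracket is zero.
\end{IEEEproof}

\begin{thm} \label{thm:main} (see~\cite[Thm.~2]{WRI})
Let $P_{X,Y}$ be a distribution on finite alphabets. In the sense of Defn.~\ref{def:secure}, it can be securely sampled
\begin{enumerate}
\item by cheap talk if, and only if, $I(X;Y) = C(X;Y)$;
\item by polite talk if, and only if, $P_{X,Y} = P_X P_Y$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
{\em Converse for cheap talk.} By Lem.~\ref{lem:transcript}, the honest outputs satisfy~(\ref{eqn:chains}) with $W = T$. Apply Lem.~\ref{lem:chains} and its footnote.

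{\em Converse for polite talk.} Whenever $\Pr(t) > 0$, the last two chains of Lem.~\ref{lem:transcript} give
\begin{align}
\Pr(U = x, V = y \mid t) &= \Pr(V = y \mid t) \, P_{X|Y}(x|y) \label{eqn:viaV} \\
&= \Pr(U = x \mid t) \, P_{Y|X}(y|x). \label{eqn:viaU}
\end{align}
By Lem.~\ref{lem:speaker}, a message from Alice does not change the right side of~(\ref{eqn:viaV}), and a message from Bob does not change that of~(\ref{eqn:viaU}). By induction from the empty transcript, the distribution of $(U,V)$ given $t$ is therefore $P_{X,Y}$ for every $t$ with $\Pr(t) > 0$. There are countably many finite transcripts and the protocol terminates almost surely, so some such $t$ is complete. Given that $t$, the outputs are independent by the first chain of Lem.~\ref{lem:transcript}. Hence $P_{X,Y} = P_X P_Y$.

{\em Achievability for cheap talk.} Take $W$ from Lem.~\ref{lem:chains}. As in~\cite{WRI}, the parties generate $W$ jointly and then finish locally\footnote{The first stage is a jointly controlled lottery (see~\cite{AH}), implemented by the interval method~\cite{HH}.}. Divide $[0,1]$ into consecutive closed intervals $J_w$ of lengths $P_W(w)$. In round $n$, each party sends a fresh uniform bit, and $Z_n$ is the XOR of the two, with a missing or invalid bit read as $0$. Let $z_n := \sum_{i \leq n} 2^{-i} Z_i$. The parties stop at the first $n \geq 0$ for which $[z_n, z_n + 2^{-n}]$ lies in some $J_w$, and set $W = w$. With fresh randomness, Alice then draws $U$ from $P_{X|W}$ and Bob draws $V$ from $P_{Y|W}$.

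If either party is honest, each $Z_n$ is uniform given the earlier rounds. These bits, continued by independent fair bits after stopping, are thus the binary digits of a uniform point of $[0,1]$. That point is almost surely interior to some $J_w$, so the protocol terminates almost surely with $W \sim P_W$. When both parties are honest, the chain $X - W - Y$ gives $(U,V) \sim P_{X,Y}$.

Now let Alice be malicious, with output $U$, and draw $\overline{X}$ from $P_{X|W}$ with fresh randomness. As before, $(\overline{X},V) \sim P_{X,Y}$. Since Bob's last draw is fresh, the distribution of $V$ given $(U,W,\overline{X})$ is
\[
P_{Y|W}(\cdot|W) = P_{Y|X,W}(\cdot|\overline{X},W) = P_{Y|X}(\cdot|\overline{X}),
\]
by the first two chains of~(\ref{eqn:chains}). This depends only on $\overline{X}$, so $U - \overline{X} - V$ holds. Condition~\ref{itm:bob} is symmetric.

{\em Achievability for polite talk.} If $P_{X,Y} = P_X P_Y$, then a constant $W$ satisfies~(\ref{eqn:chains}), and the protocol above sends no messages.
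\end{IEEEproof}

\subsection{Protocols with Continuous Messages}
\label{sec:general}

Thm.~\ref{thm:main} remains true when the randomness and messages take values in standard Borel spaces and the programs are measurable. Only the converses need attention, because individual transcripts may now have probability zero.

Pad the transcript with blanks to an infinite sequence $T$, in which the speakers alternate in the case of polite talk. Let $T_n$ denote its first $n$ rounds. Given $T_{n-1}$, round $n$ reveals a function of $R$ and a function of $S$, which preserves their conditional independence. Hence $R - T_n - S$ holds for all $n$, and $R - T - S$ follows by martingale convergence. Lem.~\ref{lem:transcript} and the cheap talk converse now follow as before.

For Lem.~\ref{lem:speaker}, we let the speaker redraw an unfavorable message, as in~\cite{KMM}. Suppose that Alice speaks in round $n$. Fix $y$ and put $b_k := \Pr(V = y \mid T_k)$. Alice knows $b_n$ before she speaks. If $b_n < b_{n-1}$, she replaces $R$ by a fresh sample $R'$ from $P_{R|T_{n-1}}$ and uses it from round $n$ on. Given $(R,T_{n-1})$, the pair $(R',S)$ has distribution $P_{R|T_{n-1}} P_{S|T_{n-1}} = P_{R,S|T_{n-1}}$, so a replacement restores the conditional probability of $V = y$ to $b_{n-1}$. Bob therefore outputs $y$ with probability $E[\max(b_{n-1},b_n)]$. Security requires this to equal $P_Y(y) = E[b_{n-1}] = E[b_n]$, which forces $b_n = b_{n-1}$ almost surely. Bob's rounds are symmetric.

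Equations~(\ref{eqn:viaV}) and~(\ref{eqn:viaU}), conditioned on $T_n$, now show that $(U,V)$ is independent of every $T_n$, and hence of $T$. Together with $U - T - V$, this gives $P_{X,Y} = P_X P_Y$.

\end{document}
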